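# SHORTER SEMIDEFINITE REPRESENTATIONS FOR TRACES OF MATRIX POWERS AND OF TOTALLY POSITIVE LAURENT POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baes represented the trace of the $k$-th power of an $n\times n$ positive semidefinite matrix by $\mathcal O(\log k)$ linear matrix inequalities of dimension $2n$. We treat Laurent polynomials of degree $d$ with fixed nonnegative coefficients, whose exponents of each sign lie in an interval of length $\ell$. Their traces can be represented by $\mathcal O(\log d+\sqrt\ell)$ inequalities of dimension at most $2n$, or by inequalities of total dimension $\mathcal O(n(\log d+\ell^{1/3}))$. For polynomials with generic coefficients, the first bound has optimal order for each fixed $n$, and also among rotation-invariant representations when $n$ is large. For a single power, we divide the total dimension in Baes's theorem by a factor tending to two. The result is the exact minimum among rotation-invariant representations once $n$ exceeds a threshold of order $\log^2|k|$.

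**Key words.** Semidefinite optimization, power function, extended formulation, lower bound.

**AMS subject classifications.** 90C22, 90C25, 14P10.

**1. Introduction.** The effort needed to solve a semidefinite optimization problem depends on the number and the dimensions of its linear matrix inequalities (LMI's). Once a function is known to be semidefinite representable in the sense of Ben-Tal and Nemirovski [2], it is therefore natural to look for its smallest representation. This note takes up that question for the trace functions studied by Baes [1].

We write $\mathbf S^n$ for the space of real symmetric $n\times n$ matrices, with the trace inner product, and $\mathbf S^n_+$ for its positive semidefinite cone.

DEFINITION 1.1. *Let $f$ be a convex function on a convex subset of $\mathbf S^n$. A* semidefinite representation (SDr) *of $f$ is an affine subspace*
$$\mathcal L\subseteq \mathbf S^n\times\mathbf R\times\mathbf S^{m_1}\times\cdots\times\mathbf S^{m_N}$$
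*such that*
$$(X,t)\in\operatorname{epi}f\iff (X,t,Y_1,\dots,Y_N)\in\mathcal L\ \text{ for some }Y_1,\dots,Y_N\succeq0 .$$
*It has $N$ LMI's, of dimensions $m_1,\dots,m_N$, and its* size *is $\sum_j m_j$. It is* invariant *if there are continuous orthogonal representations $\rho_j$ of $SO(n)$ such that $\mathcal L$ is stable under the maps*
$$(X,t,(Y_j))\mapsto\big(QXQ^T,\ t,\ (\rho_j(Q)Y_j\rho_j(Q)^T)\big),\qquad Q\in SO(n).$$

Linear equations are not counted, as they disappear when $\mathcal L$ is parametrized. Invariance is the notion of equivariant lift used in [7]. The representations of power traces in [1, 2, 15] are invariant, and so are ours.

Section 2 contains the constructions, which work for every $n$. Section 3 contains the lower bounds. Those with a sharp dependence on $n$ assume that the representation is invariant and that $n$ is large enough.

**2. Semidefinite representations of sums of power traces.** Let $f_k(X):=\operatorname{tr}(X^k)$ for $k\in\mathbf Z$. As in [1], a Laurent polynomial $\varphi(x)=\sum_k a_kx^k$ is *totally positive* if all $a_k\ge0$. The function
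$$f(X):=\operatorname{tr}\varphi(X)=\sum_k a_kf_k(X)$$
is then convex on $\mathbf S^n_+$, or on its interior if a negative exponent occurs. The coefficients $a_k$ are fixed data.

For $k\notin\{0,1\}$, put $h:=k$ if $k\ge2$ and $h:=1-k$ if $k\le-1$. Let $h':=h$ if $h$ is odd and $h':=h/2$ if $h$ is even, and define
$$\sigma(k):=\lceil\log_2h'\rceil+2 .$$

Baes [1] represents $f_k$ by $\lceil\log_2h\rceil$ LMI's of dimension $2n$, hence with size $2n\lceil\log_2h\rceil$. Logarithmic bounds were later obtained for rational exponents [6, 15, 17]. Wang [17] proved them optimal within a restricted class of scalar second-order cone formulations. For arbitrary representations, the algebraic method of [5] gives lower bounds of order $\sqrt{\log h}$.

For a polynomial with exponents in $[d-\ell,d]$, adding up Baes's representations takes $\mathcal O((\ell+1)\log d)$ LMI's. Sharing intermediate powers lowers this to $\mathcal O(\log d+\ell)$, and the moment representation [12], combined with [15], has size $\mathcal O(nd)$. We know of no earlier bound that is sublinear in $\ell$.

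THEOREM 2.1. *Let $\varphi$ be totally positive, with exponents of absolute value at most $d$, where $d\geq2$. Suppose that its positive exponents lie in an interval of length $\ell$, and that the same holds for its negative exponents. Then, for every $n$ and with absolute implied constants:*

*(i) $f$ has an SDr with $\mathcal O(\log d+\sqrt\ell)$ LMI's of dimension at most $2n$.*

*(ii) $f$ has an SDr with at most five LMI's and of size $\mathcal O(n(\log d+\ell^{1/3}))$.*

*(iii) For $k\notin\{0,1\}$, the function $f_k$ has an SDr with one LMI of dimension $n\sigma(k)$. For even $k>0$ the domain represented here is all of $\mathbf S^n$, and the restriction $X\succeq0$ costs one more LMI of dimension $n$.*

The case $\ell=0$ of (i) is Baes's bound. That bound thus covers a nonnegative combination of $\log^2d$ consecutive powers, and every totally positive Laurent polynomial of degree $d$ needs only $\mathcal O(\sqrt d)$ LMI's. Part (iii) merges Baes's inequalities into one moment matrix. Its main interest is the matching lower bound of Section 3.

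The following lemma, due to Sagnol [15], reduces all three statements to $n=1$. We include its short proof.

LEMMA 2.1. *If a convex function $\varphi$ of one variable has an SDr with LMI's of dimensions $r_j$, then $\operatorname{tr}\varphi(X)$, defined on the matrices with spectrum in $\operatorname{dom}\varphi$, has an invariant SDr with LMI's of dimensions $nr_j$.*

*Proof.* In the scalar system for $\varphi(x)\le t$, replace $x$ by $X$, $t$ by a symmetric matrix $V$, each auxiliary variable by a symmetric matrix, and each constant term $c$ by $cI_n$. Add the equation $t=\operatorname{tr}V$. The new system is invariant.

Take a solution and a unit eigenvector $q$ of $X$, with eigenvalue $\lambda$. Applying $U\mapsto q^TUq$ to all matrix variables gives a solution of the scalar system. Hence $\lambda\in\operatorname{dom}\varphi$ and $q^TVq\ge\varphi(\lambda)$. Summing over an orthonormal eigenbasis gives $t\ge\operatorname{tr}\varphi(X)$.

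Conversely, let $X=\sum_i\lambda_iq_iq_i^T$ be a spectral decomposition and let $t\ge\operatorname{tr}\varphi(X)$. Choose $t_i\ge\varphi(\lambda_i)$ with sum $t$, and scalar solutions $(\lambda_i,t_i,u_i)$. Multiplying them by $q_iq_i^T$ and summing gives a solution of the new system. ∎

We split each exponent as $k=T+\mu$, where $T$ and $\mu$ range over small sets. This is the baby-step giant-step idea of Paterson and Stockmeyer [13]. The product $x^T\cdot x^\mu$ is not a convex function of its two factors, so we use instead the formula
$$x^{T+\mu}=\max_{v\ge0}\ \frac{Tx^Tv^\mu-\mu x^\mu v^T}{T-\mu},\qquad x\geq 0,\quad 0\le\mu<T .$$
The maximum is attained at $v=x$ for all exponents at once. A single certificate of nonnegativity in $v$ can therefore handle the whole sum, and the coefficients $a_k$ enter only through linear equations.

Here is the notation for such certificates. For a finite set $F$ of exponents, let $v_F$ be the vector $(v^{s/2})_{s\in F}$. For a finite family $\mathcal F$ of such sets, define the cone of functions of $v$
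$$\Sigma(\mathcal F):=\Big\{\sum_{F\in\mathcal F}v_F^TM_Fv_F:\ M_F\succeq0\Big\}.$$
Membership in it is expressed by one LMI of dimension $|F|$ for each $F$, together with linear equations [12]. The cone is stable under the substitution $v\mapsto cv$ with $c>0$. It contains
$$q_{s,s'}:=(v^{s/2}-v^{s'/2})^2$$
whenever $s$ and $s'$ lie in a common member of $\mathcal F$.

The dual constraints, on real variables $z_e$, are
$$\big(z_{(s+s')/2}\big)_{s,s'\in F}\succeq0\qquad\text{for all }F\in\mathcal F. \tag{1}$$
If (1) holds, then for each $y>0$ the linear functional defined by $\Lambda_y(v^e):=z_e/y^e$ is nonnegative on $\Sigma(\mathcal F)$. Indeed, $\Lambda_y(v_Fv_F^T)$ is congruent to the matrix in (1). The same holds for $y<0$ if all the sets $F$ consist of even integers.

We call a set $C$ of integers $0=s_0<s_1<\dots<s_p$ a *chain* if $2s_i-s_{i+1}\in C$ for $1\le i<p$. Chains are special mediated sets in the sense of Reznick [14]. The pairs $\{s_{i+1},2s_i-s_{i+1}\}$ are the *links* of the chain. A *leaf* is a number $2s_p-s$ with $s\in C$ and $s<s_p$, and its link is $\{2s_p-s,s\}$. Finally, set
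$$P_s(v):=\frac{v^s-1}{s}\quad(s>0),\qquad P_0:=0 .$$

LEMMA 2.2. *Let $S$ consist of a chain $C$ and some of its leaves. Suppose that each of their links is contained in a member of $\mathcal F$. Then $P_T-P_s\in\Sigma(\mathcal F)$ whenever $s\in C$, $T\in S$ and $0<s\le T$.*

*Proof.* Let $\{T,s'\}$ be a link with $T>s'$ and midpoint $s$. Since $q_{T,s'}=TP_T-2sP_s+s'P_{s'}$, we have
$$T(P_T-P_s)=q_{T,s'}+s'(P_s-P_{s'}).$$
By induction, $P_{s_{i+1}}-P_{s_i}\in\Sigma(\mathcal F)$ for $1\le i<p$. The same identity then gives $P_T-P_{s_p}\in\Sigma(\mathcal F)$ for every leaf $T\in S$. Adding such differences proves the claim. ∎

The next algorithm selects the exponents that will carry variables.

ALGORITHM 2.1.
**Input:** integers $d>\ell\ge0$, $b\ge1$, and $g\in\{b,b^2\}$.
Let $G:=g(\lceil\ell/g\rceil+3)$ and $H:=\max\{G,\ g\lceil d/(2g)\rceil\}$.
Let $C:=\{0,1,\dots,b\}\cup\{b,2b,\dots,2g\}\cup\{g,2g,\dots,G\}$ and $m:=H$.
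**while** $m>G$ **do**
  Add $m$ to $C$.
  Let $m:=\max\{G,\ g\lceil m/(2g)\rceil\}$.
**end**
**Output:** $C$ and $S:=C\cup\{2H-s:\ s=0,g,\dots,G-g\}$.

LEMMA 2.3. *The set $C$ is a chain containing $0,1,2$, the other elements of $S$ are leaves, and*
$$|S|\le\log_2d+b+2g/b+2\lceil\ell/g\rceil+4 .$$
*Every integer $k\in[d-\ell,d]$ can be written as $k=T_k+\mu_k$, with $T_k\in S$ and $\mu_k=(u+u')/2$ for some $u,u'\in C$ smaller than $T_k$. If $g=b$, one can take $u=u'$.*

*Proof.* Let $0<s<s^+$ be consecutive elements of $C$. On the ranges $s<b$, $b\le s<2g$ and $2g\le s<G$, the number $2s-s^+$ equals $s-1$, $s-b$ and $s-g$ respectively, and belongs to $C$. If $s\ge G$, then either $2s-s^+\in\{0,g\}$, or $s=G$ and $2s-s^+$ is a multiple of $g$ in $[0,G)$. So $C$ is a chain. Its maximum is $H$, and the other elements of $S$ are leaves.

The initial set $C$ has $b+2g/b+G/g-2$ elements, and there are $G/g$ leaves. The loop runs only if $H>G$. In that case $H<d$, and it runs at most $\lceil\log_2(H/G)\rceil\le\log_2d$ times. This gives the bound on $|S|$.

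If $k<b$, take $T_k:=k$. If $b\le k<2g$, take $T_k:=b\lfloor k/b\rfloor$. In both cases $T_k,\mu_k\in C$ and $\mu_k<T_k$.

If $k\ge2g$, take $T_k:=g\lfloor k/g\rfloor\ge2g$. This number is in $C$ when $T_k\le G$. When $T_k>G$ it is one of the chosen leaves, because $0\le2H-T_k<G$. The last inequality is clear if $H=G$, and otherwise follows from $2H<d+2g$ and $T_k>d-\ell-g$. Finally, $\mu_k<g$, so $\mu_k\in C$ if $g=b$. If $g=b^2$, let $u$ be the remainder of $2\mu_k$ modulo $b$, and let $u':=2\mu_k-u<2g$. ∎

PROPOSITION 2.1. *Let $\varphi(x)=\sum_{k=d-\ell}^da_kx^k$ with $a_k\ge0$ and $d>\ell$. Either run Algorithm 2.1 with $g=b$ and let $\mathcal F$ be the family of links of $S$, or run it with $g=b^2$ and let $\mathcal F:=\{S\}$. For $x\ge0$, we have $t\ge\varphi(x)$ if and only if there are numbers $z_e$ with $z_0=1$ and $z_1=x$ that satisfy (1) and*
$$t-\sum_ka_k\,\frac{T_k\,z_{T_k}v^{\mu_k}-\mu_k\,z_{\mu_k}v^{T_k}}{T_k-\mu_k}\ \in\ \Sigma(\mathcal F). \tag{2}$$

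*Proof.* Fix $k$, and write $T,\mu,u,u'$ for the numbers given by Lemma 2.3. By Lemma 2.2,
$$2\mu(P_T-P_\mu)=q_{u,u'}+u(P_T-P_u)+u'(P_T-P_{u'})\in\Sigma(\mathcal F).$$
Expanding both sides and using $k=T+\mu$, one checks that
$$1-\frac{Tv^\mu-\mu v^T}{T-\mu}=\frac{T\mu}{T-\mu}(P_T-P_\mu), \tag{3}$$
$$\frac{Tv^T-\mu v^\mu}{T-\mu}-1-k(v-1)=\frac{\mu^2}{T-\mu}(P_T-P_\mu)+k(P_T-P_1). \tag{4}$$
Both functions therefore belong to $\Sigma(\mathcal F)$. Denote the first by $R_k(v)$.

Suppose that $t\ge\varphi(x)$, and put $z_e:=x^e$. Then (1) holds. For $x>0$, the function in (2) is
$$t-\varphi(x)+\sum_ka_kx^kR_k(v/x),$$
and for $x=0$ it is the constant $t$. Since $\{0,2\}$ is a link, $\Sigma(\mathcal F)$ contains the nonnegative constants. Hence (2) holds.

Conversely, suppose that (1) and (2) hold with $x>0$. Evaluating (2) at $v=x$ gives
$$t\ \ge\ \sum_ka_kx^k\,\Lambda_x\!\left(\frac{T_kv^{T_k}-\mu_kv^{\mu_k}}{T_k-\mu_k}\right).$$
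We have $\Lambda_x(1)=\Lambda_x(v)=1$. By (4), each value of $\Lambda_x$ in this sum is at least $1$, so $t\ge\varphi(x)$. If $x=0$, evaluating (2) at $v=0$ gives $t\ge\sum_{k:\mu_k=0}a_kz_{T_k}$. This is nonnegative, since each $z_{T_k}$ is either $x$ or a diagonal entry in (1). ∎

For one power, the constraint (1) suffices.

PROPOSITION 2.2. *Let $k\notin\{0,1\}$, and set*
$$C:=\{0\}\cup\big\{(h/h')\lceil h'/2^j\rceil:\ j\ge0\big\},\qquad\mathcal F:=\{C\}.$$
*Put $z_h=t$, and put $(z_0,z_1)=(1,x)$ if $k>0$ and $(z_0,z_1)=(x,1)$ if $k<0$. Then (1) is one LMI of dimension $\sigma(k)$ that represents $x^k$. The domain is $\mathbf R$ for even $k>0$, $[0,\infty)$ for odd $k>0$, and $(0,\infty)$ for $k<0$.*

*Proof.* The numbers $\lceil h'/2^j\rceil$ are those visited by Baes's algorithm on input $h'$. Each one above $1$ is twice the next, minus $0$ or $1$. So $C$ is a chain with $\sigma(k)$ elements.

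By Lemma 2.2, together with $P_2-P_1=q_{0,2}/2$ when $h$ is even,
$$v^h-hv+h-1=h(P_h-P_1)\in\Sigma(\mathcal F).$$
Applying $\Lambda_y$ shows that (1) implies
$$t\ge hy^{h-1}z_1-(h-1)y^hz_0$$
for all $y>0$, and for all $y\neq0$ if $h$ is even. Unless $k$ is even and positive, $x$ is a diagonal entry in (1), so $x\ge0$. Taking the supremum over $y$ gives $t\ge x^k$, and excludes $x=0$ when $k<0$.

Conversely, if $t\ge x^k$, set $z_e:=z_0(z_1/z_0)^e$ for $e<h$. The matrix in (1) is then a positive semidefinite matrix of rank one, with $t-x^k$ added to its last diagonal entry. ∎

*Proof of Theorem 2.1.* First let $\varphi$ be as in Proposition 2.1. With $g=b=\lceil\sqrt{\ell+1}\,\rceil$, there are $|S|-2\le\log_2d+3b+4$ links. Counting (1), (2) and $x\ge0$, Lemma 2.1 gives at most
$$2\log_2d+6\big\lceil\sqrt{\ell+1}\,\big\rceil+9$$
LMI's of dimension at most $2n$.

With $b=\lceil(\ell+1)^{1/3}\rceil$ and $g=b^2$, the constraint $x\ge0$ follows from (1). We obtain two LMI's, each of dimension at most
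$$n\big(\log_2d+5\lceil(\ell+1)^{1/3}\rceil+4\big).$$

A constant term only shifts $t$. If negative exponents occur, write $\varphi(x)=a_0+\varphi_+(x)+\varphi_-(1/x)$, where $\varphi_\pm$ are polynomials of the kind just treated. Since $\varphi_-$ is nondecreasing on $[0,\infty)$, the epigraph of $\varphi$ is described by
$$t=a_0+t_++t_-,\qquad t_+\ge\varphi_+(x),\qquad t_-\ge\varphi_-(w),\qquad\begin{pmatrix}x&1\\1&w\end{pmatrix}\succeq0 .$$
Lemma 2.1 now gives (i) and (ii). Part (iii) follows from Proposition 2.2 and the same lemma. ∎

**3. Optimality of the representations.** We prove the following lower bounds.

THEOREM 3.1. *(i) Let $k\notin\{0,1\}$ and $n\ge\max\{7,\sigma(k)^2\}$. Every invariant SDr of $f_k$ has size at least $n\sigma(k)$. If its LMI's have dimension at most $2n$, there are at least $\lceil\log_2h\rceil$ of them. For even $k>0$, this holds on either domain $\mathbf S^n$ or $\mathbf S^n_+$.*

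*(ii) Let $\varphi(x)=\sum_{k=d-\ell}^da_kx^k$, where $d-\ell\ge2$ and the $a_k$ are positive and algebraically independent over $\mathbf Q$. Let $n\ge\max\{7,\ \sigma(d)^2,\ \sqrt{\ell+1}+2\}$. Every invariant SDr of $\operatorname{tr}\varphi(X)$ has size at least*
$$n\max\{\sigma(d),\ (\ell+1)^{1/4}\}.$$
*If its LMI's have dimension at most $2n$, their number is at least*
$$\max\{\log_2d,\ \sqrt{\ell+1}/3\}.$$

*(iii) Let $\varphi$ be as in (ii) and let $n$ be arbitrary. Every SDr of $\operatorname{tr}\varphi(X)$ by LMI's of dimension at most $2n$, invariant or not, has at least $\max\{\sigma(d)/(2n),\ \sqrt{\ell+1}/(3n^2)\}$ LMI's.*

Under the stated assumptions, Theorem 2.1(iii) is thus exactly optimal, and Theorem 2.1(i) has the optimal order in both $d$ and $\ell$. For the size in Theorem 2.1(ii), a gap remains between $\ell^{1/4}$ and $\ell^{1/3}$.

We use the factorization viewpoint of [10], applied as in [16] to the Taylor remainder
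$$D_\varphi(x,y):=\varphi(x)-\varphi(y)-\varphi'(y)(x-y).$$
For a tuple $r=(r_1,\dots,r_N)$ of nonnegative integers, put
$$\mathbf E_r:=\prod_j\mathbf S^{r_j},\qquad\mathcal K_r:=\prod_j\mathbf S^{r_j}_+,\qquad\nu:=\dim\mathbf E_r .$$
An *$r$-factorization* on an interval $J$ is a pair of maps $A,B:J\to\mathcal K_r$ with $\langle A(x),B(y)\rangle=D_\varphi(x,y)$ for all $x,y\in J$. We call $r$ *admissible* for $\varphi$ if, for every $\kappa>1$, there is an $r$-factorization on some interval $[\alpha,\kappa\alpha]$ with $\alpha\ge\kappa$. Padding with zeros shows that increasing the $r_j$ preserves admissibility. The facts about semialgebraic sets used below can be found in [3].

The following construction will be used twice. Let $L$ be a subspace of $\mathbf R\times\mathbf E_r$. Let $\theta=(c,\Theta)$ consist of a coset $c$ of $L$ and a linear functional $\Theta$ on $L$, so that $\theta$ ranges over a space of dimension $\nu+1$. Define $\Gamma_\theta$ as the set of pairs $(x,\gamma)\in\mathbf R^2$ having *witnesses* $A,B\in\mathcal K_r$ such that
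$$\langle A,B\rangle=0,\qquad(x,A)\in c,\qquad\gamma\xi+\langle B,\Xi\rangle=\Theta(\xi,\Xi)\ \text{ for all }(\xi,\Xi)\in L .$$
If $(x,\gamma)$ and $(y,\gamma')$ have witnesses $(A,B)$ and $(A',B')$, then
$$0\le\langle A,B'\rangle=\langle A-A',B'\rangle=\Theta(x-y,A-A')-\gamma'(x-y). \tag{5}$$

The second part of the next proposition is a partial converse to Lemma 2.1.

PROPOSITION 3.1. *Let $\varphi$ be totally positive. Consider an SDr of $f=\operatorname{tr}\varphi$, on one of the domains above, with LMI's of dimensions $m_1,\dots,m_N$.*

*(a) The tuple $(m_1,\dots,m_N)$ is admissible for $\varphi$.*

*(b) Suppose that the SDr is invariant, that $n\ge7$, and that all $m_j<n(n-1)/2$. Put $r_j:=\lfloor m_j/n\rfloor$. If $n\ge\nu+2$, then $r$ is admissible for $\varphi$.*

*Proof.* Restrict each $Y_j$ to the sum of its ranges over all feasible points. This preserves the feasible set and invariance, and does not increase $m_j$. We may thus assume that some point of $\mathcal L$ has all $Y_j\succ0$.

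For $\lambda\in(0,\infty)^n$, the left-hand side of (6) below has minimum zero on the feasible set, by convexity of $f$. Conic duality [2] gives matrices $Z_j\succeq0$, depending on $\lambda$, such that
$$t-\sum_i\varphi(\lambda_i)-\sum_i\varphi'(\lambda_i)(X_{ii}-\lambda_i)=\sum_j\langle Z_j,Y_j\rangle\quad\text{on }\mathcal L. \tag{6}$$
For $\lambda=(y,\dots,y)$, $X=xI_n$ and $t=f(X)$, the left-hand side is $nD_\varphi(x,y)$. This proves (a).

We turn to (b). By Weyl's dimension formula [9], for $n\ge7$ every representation of $SO(n)$ of dimension less than $n(n-1)/2$ is a sum of standard and trivial representations. Decreasing the $r_j$ if necessary, we may write $\mathbf R^{m_j}$ as the orthogonal sum of $\mathbf R^{r_j}\otimes\mathbf R^n$ and a trivial part.

Let $\mathcal L_0$ be the set of points of $\mathcal L$ fixed by the diagonal matrices of $SO(n)$. The characters $Q\mapsto Q_{ii}$ of this finite group are distinct and nontrivial, so these points are block diagonal. Each consists of $t$, a block on the trivial parts, and $n$ *slots* $(x_i,A_i)\in\mathbf R\times\mathbf E_r$. Here $X=\operatorname{diag}(x_1,\dots,x_n)$, and $A_i$ collects the blocks of the $Y_j$ on $\mathbf R^{r_j}\otimes e_i$. A quarter turn in a coordinate plane exchanges two slots and fixes everything else.

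Define $L$ as the space of pairs $(\xi,\Xi)$ for which the vector with $(\xi,\Xi)$ in one slot, $-(\xi,\Xi)$ in another, and zero elsewhere is a direction of $\mathcal L_0$. It does not depend on the choice of the two slots.

Fix $\lambda\in(0,\infty)^n$. Averaging over the diagonal group gives a feasible point of $\mathcal L_0$ with $X=\operatorname{diag}(\lambda)$ and $t=f(X)$. Let $B_i\in\mathcal K_r$ collect the diagonal blocks of the $Z_j$ on $\mathbf R^{r_j}\otimes e_i$. We obtain three facts.

- Evaluating (6) at this point gives $\langle A_i,B_i\rangle=0$ for every $i$.
- Subtracting from the point its image under an exchange of slots shows that all the pairs $(\lambda_i,A_i)$ lie in one coset $c$ of $L$.
- Applying (6) to the directions that define $L$ shows that the functional $\Theta(\xi,\Xi):=\varphi'(\lambda_i)\xi+\langle B_i,\Xi\rangle$ on $L$ is independent of $i$.

Consequently, any $n$ positive numbers lie in a common member of the semialgebraic family
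$$I_\theta:=\{x>0:\ (x,\varphi'(x))\in\Gamma_\theta\}.$$

Every interval $J\subseteq I_\theta$ carries an $r$-factorization. To see this, choose witnesses $A(x),B(x)$ for $x\in J$, fix $x_0\in J$, and put $\psi(x):=\Theta(x-x_0,A(x)-A(x_0))$. By (5),
$$0\le\langle A(x),B(y)\rangle=\psi(x)-\psi(y)-\varphi'(y)(x-y).$$
Exchanging $x$ and $y$ gives $\varphi'(y)(x-y)\le\psi(x)-\psi(y)\le\varphi'(x)(x-y)$. Hence $\psi'=\varphi'$ on $J$, and the inner product equals $D_\varphi(x,y)$.

It remains to find long intervals. Each $I_\theta$ has finitely many boundary points. The vectors of $\mathbf R^n$ whose coordinates are all boundary points of one $I_\theta$ therefore form a semialgebraic set of dimension at most $\nu+1<n$. Some nonzero polynomial $\pi$ vanishes on this set.

Fix $\kappa>1$ and positive numbers $w_1,\dots,w_n$ that are linearly independent over $\mathbf Q$. Put $\lambda_i:=\omega^{w_i}$. For large $\omega$, all $\lambda_i\ge\kappa$, and one monomial of $\pi$ dominates the others throughout the box $\prod_i[\lambda_i,\kappa\lambda_i]$. So $\pi$ has no zero in this box. Choose $\theta$ with all $\lambda_i\in I_\theta$. At least one interval $[\lambda_i,\kappa\lambda_i]$ then contains no boundary point of $I_\theta$, and hence lies in $I_\theta$. ∎

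We next bound admissible tuples from below. The following determinant estimate is the one used by Wang [17, Theorem 11], building on [14].

LEMMA 3.1. *Let $\Omega\subset(0,h)$ be finite. Suppose that each of its elements is the midpoint of two distinct elements of $\Omega\cup\{0,h\}$. Then there is an integer $\Delta$ with $1\le\Delta\le2^{|\Omega|}$ such that $\Delta s/h\in\mathbf Z$ for all $s\in\Omega$.*

*Proof.* If $\Omega$ is empty, take $\Delta=1$. Otherwise, the midpoint relations say that $(2I-\Pi)(s/h)_{s\in\Omega}$ is an integer vector, where $\Pi$ is a $0/1$ matrix with row sums at most $2$. From any element, moving repeatedly to the larger endpoint leads out of $\Omega$. So the substochastic matrix $\Pi/2$ has spectral radius less than $1$, and
$$\Delta:=\det(2I-\Pi)=2^{|\Omega|}\exp\Big(-\sum_{j\ge1}\tfrac1j\operatorname{tr}\big((\Pi/2)^j\big)\Big)\in(0,2^{|\Omega|}].$$
Cramer's rule concludes the proof. ∎

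PROPOSITION 3.2. *Let $\varphi$ be a totally positive polynomial of degree $h\ge2$, or let $\varphi(x)=x^k$ with $k=1-h\le-1$. If $r$ is admissible for $\varphi$, then $\sum_jr_j\ge\lceil\log_2h'\rceil+2$. If moreover all $r_j\le2$, then $N\ge\lceil\log_2h\rceil$.*

*Proof.* Let $D(x,y):=x^h-hxy^{h-1}+(h-1)y^h$ be the remainder of $x^h$.

*Step 1: $D$ has an $r$-factorization on $(0,1]$.* From a factorization of $D_\varphi$ on $[\alpha,\kappa\alpha]$, we obtain one on $[1/\kappa,1]$ for the kernel
$$\frac{D_\varphi(\kappa\alpha x,\kappa\alpha y)}{a_h(\kappa\alpha)^h}\qquad\text{or}\qquad\alpha^{-k}x\,D_\varphi(\alpha/x,\alpha/y),$$
according to the case. The first kernel tends to $D$ pointwise as $\kappa\to\infty$, and the second equals $D$.

Fix a finite subset of $(0,1]$. On it, these kernels are at most $2h$ for large $\kappa$. We rescale the factors, in the spirit of [4]. In each block, restrict to the sum of the ranges of the matrices $A(x)$. Then change basis so that a matrix of largest determinant in their convex hull is the identity, applying the dual change to the $B(y)$. First-order optimality gives $\operatorname{tr}A(x)\le r_j$ in this block. Also $\operatorname{tr}B(y)\le2h$, because the identity is a convex combination of the $A(x)$.

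Pad with zeros and pass to a limit as $\kappa\to\infty$. This factorizes $D$ on the finite subset, with bounds independent of the subset. Tychonoff's theorem gives a factorization on $(0,1]$.

*Step 2: $A$ may be taken semialgebraic.* Choose finitely many points $y_i$ such that the $B(y_i)$ span all the $B(y)$. We may replace $A(x)$ by any $A\in\mathcal K_r$ with $\langle A,B(y_i)\rangle=D(x,y_i)$ for all $i$. This condition is semialgebraic in $(x,A)$, so it has a semialgebraic selection.

*Step 3: passage to monomials.* Consider one block. For each vector $\xi$, the semialgebraic function $A(x)^{1/2}\xi$ either vanishes for small $x>0$, or equals $x^w(u+o(1))$ as $x\to0^+$, with $u\ne0$. Call $w$ the order of $\xi$, with $w=\infty$ in the first case.

The vectors of order at least $w$ form a subspace. Work in a basis adapted to this flag of subspaces, and discard the basis vectors of infinite order, which contribute nothing for small $x$. Let $w_i$ and $u_i$ be the orders and the leading vectors of the others. By the choice of basis, the $u_i$ belonging to any one order are linearly independent. With $W:=\operatorname{diag}(w_i)$ and $U:=(u_i^Tu_{i'})_{i,i'}$, we have
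$$\varepsilon^{-W}A(\varepsilon x)\varepsilon^{-W}\longrightarrow x^WUx^W\qquad(\varepsilon\to0^+)$$
for every $x>0$. These limits have no common nonzero kernel vector, since $\sum_i\eta_ix^{w_i}u_i\equiv0$ forces $\eta=0$. Hence finitely many of them have a positive definite sum.

Put $B_\varepsilon:=\varepsilon^{-h}\varepsilon^WB(\varepsilon)\varepsilon^W\succeq0$. Summed over the blocks, the inner products of $B_\varepsilon$ with $\varepsilon^{-W}A(\varepsilon x)\varepsilon^{-W}$ equal $D(x,1)$. So $B_\varepsilon$ is bounded as $\varepsilon\to0^+$, and has a limit point $\bar B\succeq0$. We obtain
$$x^h-hx+h-1=\sum_{\text{blocks}}\ \sum_{i,i'}U_{ii'}\bar B_{ii'}\,x^{w_i+w_{i'}}.$$
The entrywise product of $U$ and $\bar B$ is positive semidefinite. After merging equal exponents within each block and deleting zero rows and columns, this identity becomes
$$v^h-hv+h-1=\sum_{j=1}^Nv_{F_j}^TM_jv_{F_j},\qquad F_j\subset\mathbf R,\quad|F_j|\le r_j, \tag{7}$$
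where each $M_j\succeq0$ has a positive diagonal.

*Step 4: counting exponents.* Let $F:=\bigcup_jF_j$. The extreme powers on the right of (7) cannot cancel, so $\min F=0$ and $\max F=h$. Put $\Omega:=F\setminus\{0,h\}$.

For $s\in\Omega$, the diagonal entries contribute positively to the coefficient of $v^s$, which is nonpositive. The coefficient of $v$ is negative. Hence each element of $\Omega\cup\{1\}$ is the midpoint of two distinct elements of a single $F_j$.

Apply Lemma 3.1 to $\Omega$. Since $2$ is a sum of two elements of $F$, the number $2\Delta/h$ is an integer. Thus $h'\le\Delta\le2^{|F|-2}$, which is the first claim.

If all $r_j\le2$, each $F_j$ provides at most one such midpoint, so $|\Omega\cup\{1\}|\le N$. Lemma 3.1 applied to $\Omega\cup\{1\}$ gives $h\le2^N$. ∎

The last ingredient is a count of parameters, of the kind used for generic polygons in [8, 11].

PROPOSITION 3.3. *Let $\varphi$ be as in Theorem 3.1(ii). If $r$ is admissible for $\varphi$, then $\max\{\nu,3\}>\sqrt{\ell+1}$.*

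*Proof.* Take an $r$-factorization on an open interval $J$. Let $L$ be spanned by the differences of the points $(x,A(x))$, and let $c$ be the coset containing these points. The functional
$$\Theta(\xi,\Xi):=\varphi'(y)\xi+\langle B(y),\Xi\rangle$$
takes the value $\varphi(x)-\varphi(x')$ at $(x-x',A(x)-A(x'))$. Its restriction to $L$ is therefore independent of $y$. So $\Gamma_\theta$ contains the graph of $\varphi'$ over $J$.

Adding (5) to its symmetric counterpart gives $(\gamma-\gamma')(x-y)\ge0$ for any two points of $\Gamma_\theta$. By continuity of $\varphi'$, the only point of $\Gamma_\theta$ above $x\in J$ is $(x,\varphi'(x))$.

In echelon form, $L$ is specified by at most $(\nu+1)^2/4$ real numbers, and $\theta$ by $\nu+1$ more. Let $\mathbf F$ be the field they generate over $\mathbf Q$. By the Tarski–Seidenberg theorem, $\Gamma_\theta$ is described by polynomial conditions with coefficients in $\mathbf F$. Hence $\varphi'(x)$ is algebraic over $\mathbf F$ for every rational $x\in J$. By interpolation, so are all the $a_k$. Comparing transcendence degrees gives
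$$\ell+1\le\frac{(\nu+1)^2}4+\nu+1<\Big(\frac{\nu+3}2\Big)^2\le\max\{\nu,3\}^2. \qquad∎$$

*Proof of Theorem 3.1.* For an invariant SDr, put $r_j:=\lfloor m_j/n\rfloor$ and $R:=\sum_jr_j$.

We begin with (i), writing $\sigma$ for $\sigma(k)$. Suppose that the size is less than $n\sigma$. Then $R\le\sigma-1$ and $\nu\le\sigma(\sigma-1)/2$. The assumption on $n$ gives $n\ge\nu+2$ and $n\ge2\sigma+1$, so all $m_j<n(n-1)/2$. By Proposition 3.1(b), $r$ is admissible, which contradicts Proposition 3.2.

Suppose next that all $m_j\le2n$ and $N<\lceil\log_2h\rceil$. Then all $r_j\le2$, and $\nu+2\le3N+2\le3\sigma-4\le n$. The same two propositions give a contradiction. This proves (i). With $h=d$, the same argument proves the bounds in (ii) that involve $d$.

For the remaining bounds in (ii), put $\beta:=(\ell+1)^{1/4}$, so that $n\ge\beta^2+2\ge2\beta+1$. If the size is less than $n\beta$, then $\nu\le R^2<\beta^2$, and $r$ is admissible by Proposition 3.1(b). Proposition 3.2 gives $R\ge2$, so $\max\{\nu,3\}\le R^2<\beta^2$. This contradicts Proposition 3.3. If all $m_j\le2n$ and $3N<\beta^2$, then $\max\{\nu,3\}\le3N<\beta^2$, and we reach the same contradiction.

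For (iii), Proposition 3.1(a) shows that $r=(m_1,\dots,m_N)$ is admissible. Here $\sum_jr_j\le2nN$ and $\max\{\nu,3\}\le3n^2N$. Propositions 3.2 and 3.3 give the two bounds. ∎
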